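\documentclass{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\journal{arXiv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{frontmatter}

\title{What the shape of the endoplasmic reticulum can do to calcium dynamics: a sharp criterion for uniqueness of the steady state and for universality in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Calcium in a neuron with endoplasmic reticulum (ER) is modeled by diffusion-reaction equations on two domains, coupled by a membrane flux which is gated by an ODE system. We fix all coefficients in the model of Guan and Queisser and ask what the shape of the ER alone can do. The answer depends on one scalar inequality for the stationary flux. If it fails, the resting state is the only steady state of every cell. If it holds, take any smooth three-dimensional cell with a linearly stable resting state, and any inward pointing vector field on a ball of any dimension. We deform the ER membrane in an arbitrarily small neighborhood of one point, without changing its topology, so that the model carries the flow of this field, up to a time scale and an arbitrarily small $C^1$ error in the field. Under a second explicit condition the set carrying the flow is asymptotically stable, so shape alone produces strange attractors. The two parameter sets with which Guan and Queisser compute calcium waves lie on opposite sides of the criterion.
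\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

The endoplasmic reticulum (ER) stores calcium and exchanges it with the cytosol through channels and pumps. Simulations indicate that the resulting signals depend on the geometry of this organelle, see \cite{Breit2018,Means2006}, and this is the main reason for resolving the cell in three dimensions. Guan and Queisser \cite{GQ} proved wellposedness for such a model, and convergence of a finite element scheme, in a given geometry. Here we keep their equations and coefficients and let the geometry vary. Which long time behavior can be produced by the shape of the ER alone, and how large a change of shape does it take?

A \emph{cell} is a pair of smooth bounded domains $\Omega_e\Subset\Omega\subset\R^3$ whose closures are diffeomorphic to balls. The ER lumen is $\Omega_e$, its membrane is $\Upsilon=\partial\Omega_e$, and the cytosol is $\Omega_c=\Omega\setminus\overline\Omega_e$. The unknowns are
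\begin{itemize}
\item[] $u$ and $b$, the concentrations of Ca$^{2+}$ and of free buffer in $\Omega_c$,
\item[] $e$, the concentration of Ca$^{2+}$ in $\Omega_e$ (called $u_e$ in \cite{GQ}),
\item[] $c_1,o,c_2$, the state probabilities of the ryanodine receptors on $\Upsilon$.
\end{itemize}
With $\partial_n$ the outer normal derivative of the respective domain, the model is
\begin{equation}\label{model}
\left\{
\begin{aligned}
&\partial_tu-D_c\Delta u=f(b,u),\quad \partial_tb-D_b\Delta b=f(b,u)&&\text{in }\Omega_c,\\
&\partial_te-D_e\Delta e=0&&\text{in }\Omega_e,\\
&D_c\partial_nu=g(u),\quad\partial_nb=0&&\text{on }\partial\Omega,\\
&D_c\partial_nu=j=-D_e\partial_ne,\quad\partial_nb=0&&\text{on }\Upsilon,
\end{aligned}\right.
\end{equation}
where
\begin{align*}
f(b,u)&=K_b^-(b^0-b)-K_b^+bu,\\
g(u)&=C_3^c(c_o-u)-\frac{C_2^cu}{K_n+u}-\frac{C_1^cu^2}{K_p^2+u^2},\\
j&=\big(C_1^e(1-c_1-c_2)+C_3^e\big)(e-u)-\frac{\sigma(u)}{e},\qquad\sigma(u)=\frac{C_2^eu}{K_s+u}.
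\end{align*}
At each point of $\Upsilon$, with $o_1=1-c_1-o-c_2$, the receptors follow the Keizer--Levine system \cite{Keizer1996}
\begin{equation}\label{ode}
c_1'=k_a^-o_1-k_a^+u^4c_1,\quad o'=k_b^+u^3o_1-k_b^-o,\quad c_2'=k_c^+o_1-k_c^-c_2 .
\end{equation}
All coefficients are positive constants and are never changed. We consider positive solutions only. In \cite{GQ} the factor $1/e$ is regularized below a small threshold. This does not affect the solutions constructed here, which stay above a positive constant depending only on the coefficients.

Let $P(u)$ be the stationary value of $1-c_1-c_2$ in \eqref{ode}. The stationary flux is
\[
J(u,e)=\gamma(u)(e-u)-\sigma(u)/e,\qquad\gamma=C_1^eP+C_3^e .
\]
We have $J_e>0$, and $J$ vanishes exactly at $e=E(u):=\frac12\big(u+\sqrt{u^2+4\sigma/\gamma}\big)$. The decreasing function $g$ has one positive zero $u_r$. So every cell has the same constant \emph{resting state}, given by $u_r$, $e_r=E(u_r)$ and $f(b_r,u_r)=0$. We call a cell \emph{stable} if the linearization at rest has no eigenvalue with $\re\lambda\ge0$. Our criterion concerns the analytic function $R(u)=J(u,e_r)/(u-u_r)$:
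\begin{itemize}
\item[(H1)] $R(u)>0$ for some $u>0$.
\end{itemize}
For instance, (H1) holds if the ER at its resting load releases calcium into a cytosol held at some level above rest.

We prove that if (H1) fails, no cell has a second steady state. If (H1) holds, then every inward pointing vector field on a ball can be realized, with arbitrarily small $C^1$ error, by deforming the ER of any stable cell near a single point. Stable cells exist for all coefficients. Under a further condition (H2), stated in Section \ref{Lemmas}, the realization is asymptotically stable. For the neuronal parameters of \cite[Example 4]{GQ}, both conditions hold and every cell is stable. For those of \cite[Example 3]{GQ}, (H1) fails.

That shape can create stable nonconstant steady states goes back to Matano \cite{Matano}; see \cite{Sonego} for a recent result with a nonlinear boundary flux. Morita \cite{Morita} reduced reaction-diffusion systems on domains with thin channels to networks of ODEs. Realization of vector fields in parabolic equations was developed by Pol\'a\v cik \cite{Polacik}, Dancer and Pol\'a\v cik \cite{DP} and Vakulenko \cite{Vakulenko}. There the nonlinearity, or source terms and diffusion coefficients, are chosen according to the target. Torres de Lizaur \cite{TdL} varies only the geometry, but for the Euler equations on Riemannian manifolds whose dimension depends on the target. Chaos caused by the shape of a surface was observed numerically by Nishide and Ishihara \cite{NI}. These results do not apply to \eqref{model}-\eqref{ode}, where the equations, the dimension, the topology and all but a small piece of the cell are prescribed.

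Our construction places small pockets of cytosol at a fold of the release flux and lets them compete for calcium carried by ER tubules. It borrows three ideas. The passage from a multiple zero eigenvalue to quadratic systems, and from these to general fields, is the method of \cite{DP,Vakulenko}. Perturbing a competition matrix of rank one is Smale's device \cite{Smale}. That wrinkling a boundary multiplies a nonlinear flux is known from Arrieta and Bruschi \cite{AB}. We prove the versions that we need.

Section \ref{Lemmas} collects lemmas. Section \ref{Rest} treats bounds for steady states and the uniqueness and stability of the resting state. Section \ref{Net} analyzes a finite network, and Section \ref{Geo} builds it from the membrane. The main theorems are in Section \ref{Real}. The two parameter sets are examined in Section \ref{Ex}, and Section \ref{con} concludes.

\section{Lemmas}\label{Lemmas}

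We begin with the linear response of the receptors. Write
\begin{gather*}
(k_1,k_2,k_3)=(k_a^-,k_b^+u^3,k_c^+),\qquad(r_1,r_2,r_3)=(k_a^+u^4,k_b^-,k_c^-),\\
\alpha_i(\lambda)=k_i/(\lambda+r_i),
\end{gather*}
and define two polynomials in $\lambda$ by
\begin{align*}
p(\lambda)&=(4\alpha_1+7\alpha_1\alpha_2+3\alpha_2\alpha_3)\textstyle\prod_i(\lambda+r_i)=p_2\lambda^2+p_1\lambda+p_0,\\
d(\lambda)&=(1+\alpha_1+\alpha_2+\alpha_3)\textstyle\prod_i(\lambda+r_i)=\lambda^3+d_2\lambda^2+d_1\lambda+d_0 .
\end{align*}
Then $\pi_1=d_2-p_2d_0/p_0$ and $\pi_0=d_1-p_1d_0/p_0$ are rational functions of $u$. Our second condition, which implies (H1), is
\begin{itemize}
\item[(H2)] $R$ has a positive local maximum at a point where $\pi_0>0$ and $\pi_1>0$.
\end{itemize}
Throughout, $\Lambda$ is the half plane $\re\lambda\ge0$ if (H2) is assumed, and the imaginary axis if only (H1) is assumed.

\begin{lemma}\label{gate}
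For fixed $u>0$, the eigenvalues of \eqref{ode} have negative real parts, and its steady state has $o_1=1/(1+\sum_i\alpha_i(0))$. The transfer function from $u$ to $1-c_1-c_2$ at this steady state is
\[
h(u,\lambda)=\frac{o_1}{u}\frac{p(\lambda)}{d(\lambda)} .
\]
Moreover $h(u,0)=P'(u)>0$,
\begin{equation}\label{hdiff}
h(u,0)-h(u,\lambda)=P'(u)\,\lambda(\lambda^2+\pi_1\lambda+\pi_0)/d(\lambda),
\end{equation}
and $\pi_0\pi_1$ has finitely many zeros.
\end{lemma}
\begin{proof}
The system is an irreducible Markov chain with its conserved total removed. This gives the sign of the eigenvalues, which are the roots of $d$. Perturbations proportional to $\exp(\lambda t)$ satisfy, with $w=o_1\delta u/u$,
\[
\delta c_1=\alpha_1(\delta o_1-4w),\quad\delta o=\alpha_2(\delta o_1+3w),\quad\delta c_2=\alpha_3\delta o_1 .
\]
The four perturbations sum to zero. Solving for $\delta o_1+\delta o$ gives $h$, and \eqref{hdiff} follows. As $u\to\infty$, the coefficients $d_0,d_1,p_0$ have order $u^7$, while $d_2,p_1,p_2$ have orders $u^4,u^3,1$. So $\pi_0,\pi_1>0$ for large $u$.
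\end{proof}

Eliminating the receptors from an eigenvalue problem therefore replaces $J_u$ by
\begin{equation}\label{adef}
a(u,e,\lambda)=C_1^e(e-u)h(u,\lambda)-\gamma(u)-\sigma'(u)/e .
\end{equation}
This equals $J_u$ at $\lambda=0$ and tends to $a^\infty:=-\gamma-\sigma'/e<0$ as $|\lambda|\to\infty$.

Next we find the operating points of the pockets. Let
\[
\Phi(u,e)=(u-u_r)J_u+(e-e_r)J_e-J .
\]

\begin{lemma}\label{fold}
Assume (H1). There is an analytic arc $e=\bar e(u)$ on which
\begin{itemize}
\item[(a)] $u-u_r$, $e_r-e$ and $J$ are nonzero and have the same sign;
\item[(b)] $\Phi=0$, $\Phi_e\ne0$, and $D^2J(z,z)\neq0$ for $z=(u-u_r,e-e_r)$;
\item[(c)] $J_u>0$, $e>u$, and $\lambda^2+\pi_1\lambda+\pi_0$ has no root in $\Lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $R(0)<0$ and $R(e_r)<0$, and $R<0$ beyond $e_r$, the function $R$ has a positive local maximum. Under (H2) we take the one given there. It is strict, by analyticity. So for small $\kappa>0$ the function
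\[
u\mapsto J\big(u,e_r-\kappa(u-u_r)\big)/(u-u_r)
\]
has a nearby critical point with positive value. This point can be $u_r$ only if $J_{uu}-2\kappa J_{ue}+\kappa^2J_{ee}=0$ at rest. As $J_{ee}\ne0$, that happens for at most two $\kappa$. We obtain infinitely many points with (a) and $\Phi=0$. Now
\begin{equation}\label{Phi}
\Phi=(u-u_r)\gamma'(e-u)-\gamma(e_r-u_r)+\frac{2\sigma-(u-u_r)\sigma'}{e}-\frac{\sigma e_r}{e^2}.
\end{equation}
Thus $e^2\Phi$ is a nonzero cubic in $e$, and our points have infinitely many values of $u$. At $u=0$ the two outer coefficients of this cubic vanish and the two middle ones do not. Its discriminant is therefore a nonzero rational function of $u$. We choose a point at which neither the discriminant nor $\pi_0\pi_1$ vanishes. There $\Phi_e\ne0$, and the implicit function theorem gives an arc.

Suppose $D^2J(z,z)=z\cdot\nabla\Phi$ vanishes on the whole arc. Then the arc lies on a line through $(u_r,e_r)$ of nonzero slope, and the rational function $\Phi$ vanishes on that line. But $\gamma'=O(u^{-4})$, so by \eqref{Phi} the limit of $\Phi$ along the line is $-\gamma(\infty)(e_r-u_r)\ne0$. Hence (b) holds on a shorter arc. Finally $\Phi=0$ and (a) give $J_u>0$, and then \eqref{adef} gives $e>u$.
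\end{proof}

A \emph{target} is a $C^1$ vector field on the closed unit ball $\BB\subset\R^k$, $k\ge1$, which points strictly inward on $\partial\BB$. An evolution equation \emph{realizes} a target $Y$ if there are $c>0$ and a $C^1$ embedding $W$ of $\BB$ in its phase space such that $W(y(ct))$, $t\ge0$, is a solution whenever $y'=Y(y)$. It does so \emph{stably} if $W(\BB)$ is asymptotically stable.

A homogeneous quadratic map $Q:V\to V$ has \emph{type $m$} if $V$ has a basis $\iota_1,\dots,\iota_m,\varsigma_1,\dots,\varsigma_m$ with $Q(\sum z_j\iota_j)=\sum z_j^2\varsigma_j$.

\begin{lemma}\label{quad}
Given a target $X$ and $\epsilon_0>0$, there is $m$ with the following property. For each $Q$ of type $m$ there are a linear map $G$ and a ball in $V$ such that every field sufficiently $C^1$-close to $G+Q$ on this ball stably realizes a target $Y$ with $\|Y-X\|_{C^1}<\epsilon_0$.
\end{lemma}
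\begin{proof}
Translate $\BB$ so that the concentric ball $\BB'$ of radius $2$ misses the origin. Extend $X$ to $\BB'$, pointing outward on $\partial\BB'$, and approximate it in $C^1(\BB')$ by a polynomial field $X_1$ with $X_1(0)=0$. Products are linear combinations of squares. So there are $m$ and linear maps $\ell_j,\ell$ such that the recursion
\[
w_j=z_j^2\quad(j\le m),\qquad z_j=\ell_j(z_1,w_1,\dots,z_{j-1},w_{j-1})\quad(k<j\le m)
\]
gives $X_1(z_1,\dots,z_k)=\ell(z,w)$. Consider
\begin{equation}\label{fs}
(z_1,\dots,z_k)'=\tau\ell(z,w),\qquad z_j'=\ell_j-z_j\ \ (j>k),\qquad w_j'=z_j^2-w_j .
\end{equation}
For $\tau=0$ the recursion defines a graph of equilibria whose normal eigenvalues all equal $-1$. By \cite[Theorem 9.1]{Fen79}, for small $\tau>0$ it continues to a normally attracting, locally invariant graph over $\BB'$, with field $\tau(X_1+O(\tau))$ in $C^1$. Fix $\tau$. The field points outward on the boundary of the graph. So by \cite[Theorem 1]{Fen71} the graph persists, $C^1$-close and normally attracting, under $C^1$-small perturbations of \eqref{fs}. Its part over $\BB$ is a stable realization.

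System \eqref{fs} is a linear field plus $(0,(z_j^2)_j)$. In the coordinates $\sum(\eta z_j\iota_j+\eta^2w_j\varsigma_j)$, the field $Q$ equals $(0,(z_j^2)_j)+O(\eta)$ in $C^1$ on bounded sets. We fix a small $\eta$ and let $G$ be the linear part of \eqref{fs} in these coordinates.
\end{proof}

We use the center manifold theorem in the following form. It is uniform in $\eta$ because its constants depend only on the exponential trichotomy of the linear part and on bounds for the nonlinearity.

\begin{lemma}\label{cm}\cite[Chapter 6]{Henry}, \cite{VI}
Let $\mathcal A_0$ be sectorial in a Banach space $\mathcal X$ with domain $\mathcal X_1$, and let $\mathcal A_\eta\to\mathcal A_0$ in $\mathcal L(\mathcal X_1,\mathcal X)$. Let $\mathcal Y$ be an interpolation space of exponent less than one. Let $\mathcal N_\eta:\mathcal Y\to\mathcal X$ be uniformly $C^3$ near $0$, with $\mathcal N_\eta(0)=0$ and $D\mathcal N_\eta(0)=0$. Suppose the spectrum of $\mathcal A_0$ on the imaginary axis is an isolated eigenvalue $0$ of finite multiplicity. Then for small $\eta$
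\begin{equation}\label{abs}
U'+\mathcal A_\eta U+\mathcal N_\eta(U)=0
\end{equation}
has a locally invariant manifold through $0$, tangent to the spectral subspace of the eigenvalues near $0$. It is a graph of uniform radius and uniformly bounded $C^2$ norm. If the remaining spectrum of $-\mathcal A_0$ lies in $\re\lambda<0$, then compact sets near $0$ which are asymptotically stable in the manifold are so in $\mathcal Y$.
\end{lemma}

Finally we fix notation for Lyapunov--Schmidt reduction. Let $F:\HH\to\HH'$ be a steady state operator, and $T(\lambda)$ the operator of the eigenvalue problem at a given point, so that $T(0)=DF$. Let $\pp:\HH\to V$ and $\ii:V\to\HH'$ be linear, with $\dim V<\infty$. The point is \emph{regular} if
\[
(w,\mu)\mapsto(DF\,w-\ii\mu,\ \pp w)
\]
is invertible. The blocks of the inverse give unique maps $\varphi:V\to\HH$, $\psi:\HH'\to V$ and $M:V\to V$ with
\begin{equation}\label{border}
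DF\,\varphi=\ii M,\quad\pp\varphi=I,\qquad\psi\,DF=M\pp,\quad\psi\ii=I .
\end{equation}
The operator $DF$ is invertible exactly when $M$ is. Applying this to $T(\lambda)$ gives a matrix $M(\lambda)$ with $M'(0)=B:=\psi T'(0)\varphi$. We call a regular zero of $F$ \emph{critical} if $M=0$, $B$ is invertible, and $T(\lambda)$ is invertible on $\Lambda\setminus\{0\}$. At a critical zero we put
\[
Q(y)=-\tfrac12B^{-1}\psi D^2F(\varphi y,\varphi y).
\]

\begin{remark}\label{elim}
Suppose unknowns $w_2$ on which $\pp$ does not depend are eliminated through equations in which $\ii\mu$ does not occur, so that $F(w_1,w_2(w_1))=(\hat F(w_1),0)$. This does not change $M(\lambda)$, hence neither $M$ nor $B$. It does not change $Q$ either: differentiate the identity twice and apply $\psi$, which vanishes on the range of $DF$ when $M=0$.
\end{remark}

\section{Boundedness, Uniqueness and Stability}\label{Rest}

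\subsection{Steady States}

Call $U>0$ \emph{separating} if $(u-U)J(u,E(U))\le0$ for all $u>0$. Equivalently, $E\le E(U)$ to the left of $U$ and $E\ge E(U)$ to the right. The function $E$ is algebraic and positive, with limits $0$ and $\infty$ at the ends of $(0,\infty)$. So all sufficiently small and all sufficiently large $U$ are separating. Define $e_U=E(U)$, and $b_U$ by $f(b_U,U)=0$.

\begin{theorem}\label{bounds}
If $U\ge u_r$ is separating, every steady state of every cell satisfies $u\le U$, $b\ge b_U$, $e\le e_U$. If $U\le u_r$ is separating, the reverse inequalities hold. In particular, if (H1) fails, the resting state is the only steady state of every cell.
\end{theorem}
\begin{proof}
We treat $U\ge u_r$; the other case is symmetric. Let $\theta_\eta(s)=\min(s^+/\eta,1)$. Test the three equations with $\theta_\eta(u-U)$, $-\theta_\eta(b_U-b)$ and $\theta_\eta(e-e_U)$. The three gradient terms are nonnegative, and as $\eta\to0$ their sum tends to
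\[
\int_{\Omega_c}f\,(1_{u>U}-1_{b<b_U})+\int_{\partial\Omega}g\,1_{u>U}+\int_\Upsilon J\,(1_{u>U}-1_{e>e_U}).
\]
Each integrand is nonpositive, since $f$ decreases in both arguments, $g<0$ beyond $u_r$, $J_e>0$, and $U$ is separating. So the integrands vanish and the gradient terms tend to zero. Up to null sets, $\{u>U\}=\{b<b_U\}$ in $\Omega_c$, $u\le U$ on $\partial\Omega$, and $\{e>e_U\}\subset\{u>U\}$ on $\Upsilon$.

Extend $z=(u-U)^+$ by zero outside $\Omega$. Test with $\theta_\eta(u-U)\zeta$, where $0\le\zeta\in C_c^\infty(\R^3\setminus\overline\Omega_e)$. In the limit,
\[
D_c\int\nabla z\cdot\nabla\zeta=\int_{u>U}f(b,u)\zeta\ge\int_{u>U}f(b_U,u)\zeta\ge-C\int z\zeta .
\]
So $z$ is a nonnegative weak supersolution of $-D_c\Delta+C$ on a connected set, and it vanishes on an open subset. The strong maximum principle gives $z=0$. The bounds for $b$ and for the harmonic function $e$ follow. If (H1) fails, $u_r$ itself is separating, and both sets of bounds apply to it.
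\end{proof}

\begin{remark}\label{cut}
Fix a small and a large separating level. Let $\chi:\R\to(0,\infty)$ be smooth, nondecreasing, constant near $\pm\infty$, and the identity on a large open interval containing the resulting bounds. Replace $u,b,e$ by $\chi(u),\chi(b),\chi(e)$ inside $f,g,J$. The proof above applies unchanged to weak solutions of this \emph{modified steady problem}. These are therefore true steady states, and smooth by elliptic regularity.
\end{remark}

\subsection{Stability of the Resting State}

\begin{theorem}\label{stable}
(a) For any $\Omega$ and $x\in\Omega$, the cell is stable if $\Omega_e$ is a sufficiently small ball centered at $x$.

(b) If $\re a(u_r,e_r,\lambda)<0$ for all $\re\lambda\ge0$, then every cell is stable.
\end{theorem}
\begin{proof}
Let $(w_c,w_b,w_e)$ solve the eigenvalue problem at rest, with $\re\lambda\ge0$ and, after conjugation, $\operatorname{Im}\lambda\ge0$. The linearized flux is $j=aw_c+J_ew_e$. Let $\kappa_1=-f_u>0$ and $\kappa_2=-f_b>0$. Testing with $\bar w_c$, $(\kappa_2/\kappa_1)\bar w_b$ and $\bar w_e$ gives
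\begin{align*}
Z_c:=\int_\Upsilon j\bar w_c&=\lambda\Big(\|w_c\|^2+\frac{\kappa_2}{\kappa_1}\|w_b\|^2\Big)+D_c\|\nabla w_c\|^2+\frac{\kappa_2}{\kappa_1}D_b\|\nabla w_b\|^2\\
&\quad+\kappa_1^{-1}\|\kappa_1w_c+\kappa_2w_b\|^2+|g'(u_r)|\,\|w_c\|^2_{L^2(\partial\Omega)},\\
Z_e:=-\int_\Upsilon j\bar w_e&=\lambda\|w_e\|^2+D_e\|\nabla w_e\|^2 .
\end{align*}
From $\re Z_e\ge0$ we get $J_e\|w_e\|_{L^2(\Upsilon)}\le|a|\,\|w_c\|_{L^2(\Upsilon)}$. If $Z_c=0$, then $w_c=w_b=0$, and hence $w_e=0$. So it suffices to show $Z_c=0$.

(a) If $\Omega_e$ has radius $\rho$, then
\[
c\|w_c\|_{H^1}^2\le\re Z_c\le2|a|\,\|w_c\|_{L^2(\Upsilon)}^2\le C\rho\|w_c\|_{H^1}^2 .
\]
The constants do not depend on $\rho$ or $\lambda$. Indeed $a$ is bounded, extension into a small ball is uniformly bounded in $H^1$, and the last step is the scaled trace inequality combined with $H^1\subset L^6$. So $w_c=0$ for small $\rho$.

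(b) We have $-\bar aZ_c=-\|j\|^2_{L^2(\Upsilon)}-J_eZ_e$, and $Z_c,Z_e$ lie in the closed first quadrant. So the right side lies in the closed third quadrant. If $Z_c\ne0$, the left side has argument in $(-\pi/2,\pi)$, which is impossible.
\end{proof}

\section{The Network Problem}\label{Net}

The network has $N$ cytosolic nodes $u_i$ and $N^2$ ER nodes $e_{ij}$. Node $e_{ij}$ touches $u_i$ through a membrane of area $A_{ij}>0$ and is joined to $e_{ji}$. For $i\le j$ it is also joined to the resting ER with conductance $l_{ij}>0$; we put $l_{ij}=0$ for $i>j$. With $\xi=(u_i-u_r,e_{ij}-e_r)$, define $F(\xi)$ by
\begin{equation}\label{net}
\left\{
\begin{aligned}
F_i&=u_i-u_r-\textstyle\sum_jA_{ij}J(u_i,e_{ij}),\\
F_{ij}&=l_{ij}(e_{ij}-e_r)+e_{ij}-e_{ji}+A_{ij}J(u_i,e_{ij}).
\end{aligned}\right.
\end{equation}
The terms without $J$ are denoted by $K\xi$; the matrix $K$ is symmetric. Let $T(\lambda)$ be $DF$ with $J_u$ replaced by $a(\cdot,\cdot,\lambda)$.

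\begin{theorem}\label{network}
Assume (H1) and let $N=2m+1$. There is a quadratic map $Q_0:V\to V$ of type $m$ with the following property. One can choose $\pp,\ii$ and a smooth family of networks and points $\xi(\vartheta)$, indexed by $\vartheta=(\mu,M)$ near $0$ in $V\times\operatorname{End}V$, such that
\begin{itemize}
\item[(a)] $F(\xi(\vartheta))=\ii\mu$ and $\pp\xi(\vartheta)=\pp\xi(0)$;
\item[(b)] $\xi(\vartheta)$ is regular, and its matrix in \eqref{border} is $M$;
\item[(c)] $\xi(0)$ is critical, with $Q$ as close to $Q_0$ as we wish.
\end{itemize}
\end{theorem}
\begin{proof}
First we choose the levels. The function
\[
s(u,e):=\frac{J_u}{J_e}=\frac{e\,\big(\gamma'e^2-(\gamma+u\gamma')e-\sigma'\big)}{\gamma e^2+\sigma}
\]
has poles at the imaginary points $e^2=-\sigma/\gamma$, where the numerator does not vanish. The function $\sigma/\gamma$ is not constant. So near one point of the arc in Lemma \ref{fold} we can take levels $u^0=(u_1^0,\dots,u_N^0)$ with distinct values of $\sigma/\gamma$. For $i\neq j$ the ratio $s(u_i^0,\cdot)/s(u_j^0,\cdot)$ is then not constant. Choose $e_0$ near the values $\bar e(u_i^0)$ so that all these ratios have nonzero derivative at $e_0$, and
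\[
s_i:=s(u_i^0,e_0)>0,\qquad(e_r-e_0)J(u_i^0,e_0)>0 .
\]

Next we introduce $N+N^2$ parameters. For $(I_i,\hat e_i)$ near $(u_i^0-u_r,\bar e(u_i^0))$, let
\[
A_{ii}=I_i/J(u_i^0,\hat e_i),\qquad l_{ii}=I_i/(e_r-\hat e_i).
\]
For each pair $i<j$, take $\hat A_{ij}=\hat A_{ji}>0$ and $\hat e_{ij}=\hat e_{ji}$ near $e_0$. With a small $t>0$, let
\[
A_{ij}=A_{ji}=t\hat A_{ij},\qquad l_{ij}=t\hat A_{ij}\hat l_{ij},\qquad\hat l_{ij}=\frac{J(u_i^0,\hat e_{ij})+J(u_j^0,\hat e_{ij})}{e_r-\hat e_{ij}} .
\]
All these numbers are positive. We eliminate the ER nodes through the equations $F_{ii}=0$, $F_{ji}=0$ and $t^{-1}(F_{ij}+F_{ji})=0$. They are smooth up to $t=0$. At $t=0$, $u=u^0$ they have the nondegenerate solution $e_{ii}=\hat e_i$, $e_{ij}=e_{ji}=\hat e_{ij}$. There the reduced map $\hat F(u_1,\dots,u_N)$ satisfies
\begin{equation}\label{jet}
\begin{gathered}
\hat F_i=u_i^0-u_r-I_i,\qquad\partial_i\hat F_i=1-\frac{I_iJ_u}{J+(e_r-\hat e_i)J_e}\bigg|_{(u_i^0,\hat e_i)},\\
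t^{-1}\partial_j\hat F_i=\hat A_{ij}\,c_{ij}\,s(u_j^0,\hat e_{ij})\qquad(i\ne j),
\end{gathered}
\end{equation}
where $c_{ij}=J_e^iJ_e^j/(\hat l_{ij}+J_e^i+J_e^j)=c_{ji}>0$ and $J_e^i=J_e(u_i^0,\hat e_{ij})$.

For $I_i=u_i^0-u_r$, the second expression equals $-\Phi/(J+(e_r-\hat e_i)J_e)$. Since $\Phi_e\ne0$, the first two expressions are local coordinates in place of $(I_i,\hat e_i)$. By the choice of $e_0$, the third expression and its transpose are local coordinates in place of $(\hat A_{ij},\hat e_{ij})$. We start from $\hat A_{ij}=1/c_{ij}$ and apply the implicit function theorem. For small $t>0$ it gives parameters with
\[
\hat F(u^0)=0,\qquad D\hat F(u^0)=t\one s^T,\qquad\one=(1,\dots,1)^T,\quad s=(s_i),
\]
near which $(\hat F(u^0),D\hat F(u^0))$ can be prescribed freely.

Let $V=\{y\in\R^N:s\cdot y=0\}$. Let $\pp$ project the cytosolic components onto $V$ along $\one$, and let $\ii$ be the inclusion of $V$ in these components. For small $\vartheta$, prescribe $\hat F(u^0)=\mu$ and $D\hat F(u^0)=t\one s^T+M\pp$. Then (a) and (b) hold. At $\vartheta=0$, the reduced problem has $\varphi=\ii$ and $\psi=\pp$.

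It remains to prove (c). At $\vartheta=0$, eliminating the ER nodes from $T(\lambda)$ leaves $t\one s^T+\lambda\mathcal B(\lambda)$. By \eqref{hdiff}, \eqref{adef} and \eqref{jet}, uniformly on $\re\lambda\ge0$,
\begin{gather*}
\mathcal B(\lambda)=\diag\beta_i(\lambda)+O\Big(\frac t{1+|\lambda|}\Big),\\
\beta_i(\lambda)=\frac{1-a/J_u}{\lambda}=\frac{C_1^e(e-u)P'}{J_u}\,\frac{\lambda^2+\pi_1\lambda+\pi_0}{d(\lambda)},
\end{gather*}
evaluated at $(u_i^0,\bar e(u_i^0))$. By Lemma \ref{fold}(c), $|\mathcal B(\lambda)^{-1}|\le C(1+|\lambda|)$ on $\Lambda$ for small $t$. Now
\[
\det(t\one s^T+\lambda\mathcal B)=\lambda^{N-1}\big(\lambda+t\,s^T\mathcal B^{-1}\one\big)\det\mathcal B .
\]
A zero of the middle factor in $\Lambda$ is $O(t)$, and so equals $-t\sum_is_i/\beta_i(0)+O(t^2)$. The numbers $\beta_i(0)$ have the common sign of $\pi_0$, which is positive under (H2). So there is no such zero in $\Lambda$.

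Also $\mathcal B(0)^{-1}\one\notin V$. Hence $B=\pp\mathcal B(0)|_V$ is invertible, and $B^{-1}\pp=\Pi_t\mathcal B(0)^{-1}$, where $\Pi_t$ projects onto $V$ along $\mathcal B(0)^{-1}\one$. At $t=0$ the function $\hat F_i$ depends only on $u_i$. Differentiating $F_{ii}=0$ twice gives
\[
\partial_i^2\hat F_i=-\frac{A_{ii}\,D^2J(z,z)}{(u_i^0-u_r)^2(1+A_{ii}J_e/l_{ii})}\ne0,
\]
with $z$ as in Lemma \ref{fold}(b). So as $t\to0$ the map $Q$ tends to $Q_0(y)=\Pi_0\big((\kappa_iy_i^2)_i\big)$, with nonzero $\kappa_i$ of one sign.

Let $\iota_j\in V$ have the entries $1/s_{2j-1}$ and $-1/s_{2j}$ in positions $2j-1$ and $2j$, and zeros elsewhere. The vectors $\iota_j$ and $(\kappa_i(\iota_j)_i^2)_i$, $j\le m$, form a basis of $\{y_N=0\}$. The projection $\Pi_0$ maps this hyperplane isomorphically onto $V$ and fixes each $\iota_j$. Since the $\iota_j$ have disjoint supports, $Q_0$ has type $m$.
\end{proof}

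\section{Construction of the Membrane and the Error Estimates}\label{Geo}

We fix a stable cell $(\Omega,\Omega_e^0)$, a point $x_0\in\partial\Omega_e^0$, and a family from Theorem \ref{network}, with $\vartheta$ in a small closed ball. All estimates are uniform in $\vartheta$. We take $\chi$ to be the identity near all node values.

\subsection{The Membrane}

Start with ER in $x_3<0$ and cytosol in $x_3>0$. Push $N$ disjoint vertical wells of cytosol down to $x_3=-3$. For each $i\le j$, grow a finger of ER from the plane $x_3=0$ into the cytosol, staying below $x_3=1$. The finger goes down well $i$ into $x_3<-2$. If $j=i$, it ends there. If $j>i$, it turns, climbs out, arches over to well $j$, goes down, and ends in $x_3<-2$. The fingers touch neither each other nor the walls of the wells.

In the slab $-2\le x_3\le-1$, wells and fingers are vertical cylinders, not necessarily round. The cytosol in each well has cross-sectional area $1/D_c$. The first leg of a finger has area $l_{ij}/D_e$, and its second and third legs have area $2/D_e$.

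Below the slab, well $i$ contains a chamber $\mathcal C_i$ of cytosol, and a chamber $\mathcal C_{ij}$ of ER belonging to the finger with indices $\{i,j\}$. Each chamber is a connected Lipschitz domain. We fix a ball in its interior, called its \emph{core}. We arrange that the membrane between $\mathcal C_i$ and $\mathcal C_{ij}$ contains a flat disc. The whole surface is smooth and depends smoothly on $\vartheta$. It is obtained from the plane by a compactly supported isotopy, because each well and each finger is attached at one end only.

We modify this surface in three steps.
\begin{enumerate}
\item Stretch the slab to thickness $L$, translating what lies below it.
\item Replace the disc on $\partial\mathcal C_{ij}$, with coordinates $(y_1,y_2)$, by the normal graph $\Gamma_{ij}$ of
\[
\frac{A_{ij}}{\delta L}\,\omega\,\zeta_{ij}(y)\sin(y_1/\omega),
\]
where $\zeta_{ij}\ge0$ is smooth, compactly supported in the disc, and has integral $\pi/2$.
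\item Scale by $\delta$. Insert the result at $x_0$ by a fixed chart which flattens $\partial\Omega_e^0$ and has orthogonal derivative at $x_0$.
\end{enumerate}
We let $L\to\infty$, with $\delta$ small depending on $L$, and $\omega$ small depending on both. The change takes place in a coordinate ball of radius $CL\delta\to0$, which we call the \emph{device}. The chart distorts the metric there by a factor $1+o(1)$. Put $\varepsilon=\delta/L$.

For the new cell, let $\HH_L=H^1(\Omega_c)^2\times H^1(\Omega_e)$. Its elements $v=(v_c,v_b,v_e)$ are deviations from rest. Let $\Xi v$ be the vector of the means of $v_c$ on the cores of the $\mathcal C_i$ and of $v_e$ on the cores of the $\mathcal C_{ij}$. We use the norm
\[
\|v\|_L^2=\varepsilon^{-1}\int\big(|\nabla v|^2+|v|^2\big)+|\Xi v|^2 .
\]
Let $\nu$ be $\varepsilon^{-1}$ times the sum of the volume measure and the surface measures on $\partial\Omega$ and $\Upsilon\setminus\bigcup\Gamma_{ij}$. Let $D=\diag(D_c,D_b,D_e)$.

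\begin{lemma}\label{geom}
One can choose $\delta,\omega$ so that, as $L\to\infty$, uniformly for $\|v\|_L\le1$:
\begin{itemize}
\item[(a)] $\varepsilon^{-1}|\Gamma_{ij}|\to A_{ij}$, the mean oscillation of $v$ on each core tends to $0$, and
\[
\varepsilon^{-1}\int_{\Gamma_{ij}}|v_c-(\Xi v)_i|^{7/2}+|v_e-(\Xi v)_{ij}|^{7/2}\to0 ;
\]
\item[(b)] $\int|v|^2d\nu\le C$, $\int|v|^3d\nu\to0$, and $\int_{|x-x_0|<\rho}|v|^2d\nu\le C\rho+o(1)$ for small $\rho>0$;
\item[(c)] there is a uniformly bounded right inverse $\Theta$ of $\Xi$, whose columns are nonnegative and supported in the device, such that
\[
\varepsilon^{-1}\int D\nabla(\Theta\xi)\cdot\nabla v=\xi\cdot K\Xi v+o(1)|\xi| .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Inside the device we use the coordinates before scaling. There $\int|\nabla v|^2\le C/L$.

First we show that the wrinkles do not spoil the Poincar\'e and trace inequalities with exponent $7/2$. Fix $L$ and $\delta$. The wrinkles have bounded slope and height $O(\omega)$. So they are flattened by maps which are bi-Lipschitz uniformly in $\omega$, and equal to the identity outside a layer of width $\sqrt\omega$. Take functions on a chamber with Dirichlet integral at most one and mean zero on the core, and let $\omega\to0$. Their pullbacks are bounded in $H^1$. Any weak limit has Dirichlet integral at most one, by lower semicontinuity away from the layers. Since $7/2<4$, the convergence is strong in $L^{7/2}$, in the volume and on the boundary. Hence for small $\omega$ the inequalities hold with twice the constants of the unwrinkled chamber, if we use the measure $dy$ on $\Gamma_{ij}$. The same argument applies to the whole cytosol and the whole ER within the device.

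The area of $\Gamma_{ij}$ is $A_{ij}/(\delta L)+O(1)$ for small $\omega$. Its normalized surface measure is at most $C\,dy$, with $C$ independent of $L$ and $\delta$. The unwrinkled chambers do not depend on $L$. So in $L^{7/2}$, on a chamber, its end faces and its patches $\Gamma_{ij}$, the function $v$ differs from its core mean by $O(L^{-1/2})$. This proves (a).

Likewise, $v$ is within $O(L^{-1/2})$ of a constant on each fixed connected piece above the slab. These pieces are the arches, the cytosol around the mouths of the wells, and the ER around the roots of the fingers. For the last two pieces the constant is itself $O(L^{-1/2})$. Indeed, after scaling, each contains a ball of radius comparable to $\delta$ inside a cone of fixed height and aperture, which lies in the same compartment and points away from the wells. On that cone $\|v\|_{L^6}\le C\varepsilon^{1/2}$. So the mean of $v$ on the ball is at most $C(\varepsilon/\delta)^{1/2}=CL^{-1/2}$.

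We turn to (b). Both compartments are connected within the device. By the first step, the device contributes at most $C_L\delta^2/\varepsilon=C_LL\delta$ to the integrals, with $C_L$ independent of $\delta$. We choose $\delta$ so that this tends to zero. Outside the device the cell is unchanged. By scaling, $v$ extends from there to the original cell with $H^1$ norm at most $C\varepsilon^{1/2}$. Now (b) follows from H\"older's inequality and the embeddings of $H^1$ in $L^4$ of the volume and of the boundary.

For (c), let $\Theta\xi$ have buffer component zero and take the node values of $\xi$ on the chambers. On each arch let it be the average of $\xi_{ij}$ and $\xi_{ji}$. Let it vanish on the main ER and on the cytosol above the slab, and be affine in $x_3$ along each well and leg. A cylinder with cross-sectional area $S$ and diffusion coefficient $D_*$ contributes $D_*S\,[\Theta\xi]\,[v]+o(1)|\xi|$. Here $[\cdot]$ is the difference of the means on its two end faces. Summing, and using the estimates above and the chosen areas, we obtain (c).
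\end{proof}

\subsection{Comparison with the Network}

Let $F_L:\HH_L\to\HH_L'$ be $\varepsilon^{-1}$ times the weak form of the modified steady problem:
\[
\varepsilon\langle F_L(v),w\rangle=\int D\nabla v\cdot\nabla w-\int_{\Omega_c}f\,(w_c+w_b)-\int_{\partial\Omega}g\,w_c-\int_\Upsilon J\,(w_c-w_e).
\]
At a steady state, $T_L(\lambda)$ is obtained from $DF_L$ by replacing $J_u$ with $a$ and adding $\lambda\varepsilon^{-1}$ times the $L^2$ pairing. It is Fredholm of index zero. We write $v=\Theta\xi+z$ with $z\in\ker\Xi$, and split $\HH_L'$ accordingly. Let $S_L(\lambda)$ be the form $T_L(\lambda)$ at rest, with the integrals over the $\Gamma_{ij}$ omitted, restricted to $\ker\Xi$.

\begin{lemma}\label{split}
As $L\to\infty$,
\begin{align}
F_L(\Theta\xi+z)&=\big(F(\xi),S_L(0)z\big)+o(1),\label{Fsplit}\\
T_L(\lambda)&=\diag\big(T(\lambda),S_L(\lambda)\big)+o(1).\label{Tsplit}
\end{align}
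Here \eqref{Fsplit} holds in $C^2$ on bounded sets, with the modified $J$ in $F$. Formula \eqref{Tsplit} holds at bounded steady states, for bounded $\lambda$ near the half plane $\re\lambda\ge0$. For $\lambda$ in a bounded part of this half plane, $S_L(\lambda)^{-1}$ exists and is uniformly bounded for large $L$.
\end{lemma}
\begin{proof}
The modified nonlinearities vanish at rest and have bounded derivatives. Away from the $\Gamma_{ij}$, their contribution to $D^2F_L$ is at most $C\int|w_1||w_2||w_3|\,d\nu=o(1)$ on unit vectors. So there they can be replaced by their linearizations at rest. The same bound lets us replace $a(u,e,\lambda)$ by its resting value. On $\Gamma_{ij}$, Lemma \ref{geom}(a) and H\"older's inequality let us replace every function by its node value, since $7/2>3$. This gives the terms of \eqref{net} that contain $J$. By Lemma \ref{geom}(c), the Dirichlet form contributes $K$ and has cross terms $o(1)$. By Lemma \ref{geom}(b), all other terms containing $\Theta\xi$ are $o(1)$. This proves \eqref{Fsplit} and \eqref{Tsplit}.

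Suppose $z_L\in\ker\Xi$ are unit vectors with $S_L(\lambda_L)z_L\to0$, where $\lambda_L\to\lambda$ and $\re\lambda\ge0$. A subsequence of $\varepsilon^{-1/2}z_L$ converges weakly, away from $x_0$, to an $H^1$ function on the original cell. The limit solves the eigenvalue problem at rest for test functions vanishing near $x_0$. These are dense, because a point has capacity zero. The original cell is stable, so the limit is zero. Compactness of the embeddings and Lemma \ref{geom}(b) give $\int|z_L|^2d\nu\to0$. Testing with $\bar z_L$ then gives $\|z_L\|_L\to0$, a contradiction. Invertibility follows because the index is zero.
\end{proof}

We apply the notation \eqref{border} to $F_L$ with the maps $\pp\Xi$ and $\Xi^*\ii$.

\begin{theorem}\label{transfer}
For large $L$, the problem
\[
F_L(v)=\Xi^*\ii\mu_L,\qquad\pp\Xi v=\pp\xi(0)
\]
has a regular solution $v=\Theta\xi(\vartheta)+o(1)$. Let $M_L$ be its matrix in \eqref{border}. The map $\Psi_L(\vartheta)=(\mu_L,M_L)$ is continuous and tends uniformly to the identity. At every zero of $\Psi_L$ the steady state $v$ is critical, and its data $B_L,Q_L$ tend to the data $B,Q$ of $\xi(0)$.
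\end{theorem}
\begin{proof}
By Theorem \ref{network} and Lemma \ref{split}, the pair $(\Theta\xi(\vartheta),\mu)$ solves the problem up to $o(1)$. The derivative there has a uniformly bounded inverse, and the second derivatives are bounded. The inverse function theorem gives a locally unique solution, and $\Psi_L$ tends to the identity. For fixed $L$ the cell depends smoothly on $\vartheta$. Pulling back to one cell and using local uniqueness gives continuity.

Zeros of $\Psi_L$ tend to $\vartheta=0$. By \eqref{Fsplit} and \eqref{Tsplit}, at such zeros $\varphi_L=(\varphi,0)+o(1)$, $\psi_L=(\psi,0)+o(1)$, $B_L\to B$ and $Q_L\to Q$. We have $M_L(\lambda)=\lambda B_L+O(\lambda^2)$ uniformly, so $T_L(\lambda)$ is invertible in a fixed punctured neighborhood of $0$. On the rest of any bounded part of $\Lambda$ it is invertible by \eqref{Tsplit}.

It remains to exclude unit eigenfunctions $w$ with $\re\lambda_L\ge0$ and $|\lambda_L|\to\infty$. Testing with $\bar w$ gives $|\lambda_L|\varepsilon^{-1}\int|w|^2\le C$. As in Lemma \ref{split}, it follows that $\int|w|^2d\nu\to0$. Pass to a subsequence on which the moduli of the entries of $\Xi w$ converge to a vector $\zeta\ge0$. If $\zeta=0$, the real part of the same identity gives $\|w\|_L\to0$. So $\zeta\ne0$.

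Now test with a column of $\Theta$ times $\bar w/\sqrt{|w|^2+\eta^2}$, componentwise. Take real parts and let $\eta\to0$; this is Kato's inequality. The term with $\re\lambda_L$ is nonnegative and can be dropped. Applying Lemma \ref{geom} to $|w|$, and using $a\to a^\infty<0$, we get
\begin{align*}
\zeta_i&\le\textstyle\sum_jA_{ij}(a^\infty\zeta_i+J_e\zeta_{ij}),\\
l_{ij}\zeta_{ij}+\zeta_{ij}-\zeta_{ji}&\le-A_{ij}(a^\infty\zeta_i+J_e\zeta_{ij}),
\end{align*}
with $a^\infty$ and $J_e$ evaluated at $(u_i,e_{ij})$. The sum of all these inequalities is $\sum\zeta_i+\sum l_{ij}\zeta_{ij}\le0$. So $\zeta_i=0$ for all $i$, and $\zeta_{ij}=0$ for $i\le j$. The second inequality then gives $\zeta_{ij}=0$ for $i>j$, a contradiction.
\end{proof}

\section{Realization of Vector Fields}\label{Real}

As phase space for \eqref{model}-\eqref{ode} we take the positive states in
\[
\mathcal Y=W^{7/8,4}(\Omega_c)^2\times W^{7/8,4}(\Omega_e)\times C(\Upsilon)^3 .
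\]
Its elements are continuous up to the boundary.

\begin{theorem}\label{main}
Assume (H1). Let $(\Omega,\Omega_e^0)$ be a stable cell, $x_0\in\partial\Omega_e^0$, $X$ a target, and $\rho,\epsilon_0>0$. Then a smooth isotopy supported in $\{|x-x_0|<\rho\}$ takes $\Omega_e^0$ to a domain $\Omega_e$ such that \eqref{model}-\eqref{ode} on the cell $(\Omega,\Omega_e)$ realizes a target $Y$ with $\|Y-X\|_{C^1}<\epsilon_0$. If (H2) holds, the realization can be taken stable.
\end{theorem}
\begin{proof}
Take $m$ from Lemma \ref{quad}, then $Q_0$ from Theorem \ref{network}, then $G$ from Lemma \ref{quad}. Choose the network, and then $L$, so that at every zero of $\Psi_L$ the field
\begin{equation}\label{limit}
B_L^{-1}BG+Q_L
\end{equation}
lies in the open $C^1$ neighborhood of $G+Q_0$ given by that lemma. We also take $L$ so large that the device lies in $\{|x-x_0|<\rho\}$, and that $\Psi_L$ moves points by less than half the radius of the parameter ball. From now on $L$ is fixed.

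For small $\eta>0$, Brouwer's theorem gives $\vartheta_\eta$ with
\[
\Psi_L(\vartheta_\eta)=(0,-\eta BG).
\]
Along a sequence $\eta\to0$ we have $\vartheta_\eta\to\vartheta_0$, and $\Psi_L(\vartheta_0)=0$. Since $\mu_L=0$, each of these cells has a true steady state, by Remark \ref{cut}. Pull them back to the cell $\vartheta_0$ by diffeomorphisms tending smoothly to the identity. The steady states converge in $H^1$, and by elliptic regularity in $W^{1,4}$.

The deviation $U$ from the steady state, including the receptor variables, solves an equation \eqref{abs} with
\[
\mathcal X=(W^{1,4/3})'\times C(\Upsilon)^3,\qquad\mathcal X_1=W^{1,4}\times C(\Upsilon)^3 .
\]
Here the Sobolev spaces stand for the three concentrations. The weak Neumann Laplacian is sectorial in $(W^{1,4/3})'$ with domain $W^{1,4}$, see \cite{Amann}. All other terms are smooth maps from $\mathcal Y$ to $\mathcal X$. So $\mathcal A_0$ is sectorial, $\mathcal A_\eta\to\mathcal A_0$, and the $\mathcal N_\eta$ are uniformly smooth.

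By Lemma \ref{gate}, the receptor block of $\lambda+\mathcal A_0$ is invertible in a half plane $\re\lambda>-c$ with $c>0$. Its Schur complement is the Fredholm operator $T_L(\lambda)$, up to the factor $\varepsilon$, which we absorb in $\ii$. The steady state at $\vartheta_0$ is critical. So the only spectrum of $-\mathcal A_0$ in $\Lambda$ is the isolated eigenvalue $0$.

Let $\varphi_\eta,\psi_\eta$ be the maps \eqref{border} for $\mathcal A_\eta$. They converge to $\varphi_0,\psi_0$. Remark \ref{elim} gives
\[
\psi_\eta\mathcal A_\eta=-\eta BG\,\pp\Xi,\qquad\psi_0\varphi_0=B_L,\qquad-\tfrac12\psi_0D^2\mathcal N_0(0)(\varphi_0y,\varphi_0y)=B_LQ_L(y).
\]
As $B_L$ is invertible, the eigenvalue $0$ is semisimple, with eigenspace $\varphi_0V$.

Lemma \ref{cm} now gives invariant manifolds, which we parametrize by $y=\pp\Xi U$ as $U=W_\eta(y)$. The maps $W_\eta$ are bounded in $C^2$, with $W_\eta(0)=0$ and $DW_\eta(0)\to\varphi_0$. Applying $\psi_\eta$ to \eqref{abs}, we find the equation on the manifold:
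\[
\psi_\eta DW_\eta(y)\,y'=\eta BGy-\psi_\eta\mathcal N_\eta(W_\eta(y)).
\]
Substitute $y(t)=\eta\tilde y(\eta t)$. As $\eta\to0$, the field for $\tilde y$ converges to \eqref{limit} in $C^1$ on bounded sets. By Lemma \ref{quad}, for small $\eta$ it stably realizes a target $Y$ within $\epsilon_0$ of $X$. So the cell $\vartheta_\eta$ realizes $Y$. The solutions concerned are uniformly close to the steady state. Hence the concentrations are positive and the receptor variables are probabilities. Under (H2) the nonzero spectrum of $-\mathcal A_0$ lies in $\re\lambda<0$, and Lemma \ref{cm} gives stability.
\end{proof}

\begin{theorem}\label{dich}
For any fixed positive coefficients, the following are equivalent:
\begin{itemize}
\item[(a)] (H1) holds;
\item[(b)] some cell has a steady state other than the resting state;
\item[(c)] every target is a $C^1$ limit of targets realized by cells.
\end{itemize}
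\end{theorem}
\begin{proof}
Stable cells exist by Theorem \ref{stable}(a), so (a) implies (c) by Theorem \ref{main}. Applying (c) to a target with two nondegenerate zeros gives (b). Finally, (b) implies (a) by Theorem \ref{bounds}.
\end{proof}

Hyperbolic attractors persist under $C^1$-small perturbations. So under (H2) the deformed cell can be given any finite number of stable steady states and stable periodic orbits, or a strange attractor such as the suspension of the Smale--Williams solenoid.

\section{Examples}\label{Ex}

We check the conditions for the two parameter sets with which calcium waves are computed in \cite{GQ}. Those computations are planar; we use the same coefficients in three dimensions. The conditions involve neither the diffusion coefficients nor the buffer, and they are unchanged if all fluxes are multiplied by one constant. Both sets have
\[
k_a^-=28.8,\quad k_a^+=k_b^+=1500,\quad k_b^-=385.9,\quad k_c^-=0.1,\quad k_c^+=1.75 .
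\]
The numerical inequalities below require only the evaluation of explicit functions at finitely many points.

{\bf Example }1. The full model \cite[Example 4]{GQ}, with neuronal data from \cite{Breit2018}, has $C_1^e=0.829468$, $C_2^e=11000$, $C_3^e=0.038$, $K_s=0.18$ and
\[
g(u)=0.0045(1000-u)-\frac{37.6u}{1.8+u}-\frac{8.5u^2}{0.06^2+u^2}.
\]
Then $0.0499<u_r<0.05$ and $249<e_r<251$. This gives $R(1)<19$, $R(2)>51$ and $R(3)<50$, so $R$ has a positive local maximum in $(1,3)$. For $u\ge1$ we have $\alpha_2(0)>3.8$ and
\begin{gather*}
\frac{d_0}{p_0}\le\frac{18.52+\alpha_2(0)}{52.5\,\alpha_2(0)}<1,\qquad d_2>1500>115.2=p_2,\\
d_1>1500(385.9+k_2)>44467.2+206.85\,k_2=p_1 .
\end{gather*}
Hence $\pi_0,\pi_1>0$ there, and (H2) holds.

For $\re\lambda\ge0$ the numbers $1$ and $\alpha_i(\lambda)$ lie in one closed quadrant. So the modulus of their sum is at least the modulus of each. At rest this gives $|h|\le(4+10\alpha_2(0))\,o_1/u_r<0.03$. In \eqref{adef} the first term then has modulus less than $7$, while $\sigma'(u_r)/e_r>140$. By Theorem \ref{stable}(b), every cell is stable. For these coefficients, Theorem \ref{main} therefore gives stable realizations near every membrane point of every cell.

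{\bf Example }2. The minimal model \cite[Example 3]{GQ} has $C_1^e=0.17$, $C_2^e=8853.54$, $C_3^e=1/150$, $K_s=2$, and $g$ proportional to
\[
1000-u-19954\Big(\frac u{1+u}+\frac{u^2}{1+u^2}\Big).
\]
It has no buffer, and the proof of Theorem \ref{bounds} holds with the buffer terms deleted. We find $u_r<0.05$ and $E(0.05)<180$.

Lemma \ref{gate} gives $uP'/P\le7$. So on $(0,0.1]$ we have $u\gamma'/\gamma<0.8$, while $u\sigma'/\sigma>0.95$. Thus $\sigma/\gamma$ and $E$ increase there, and $e_r<180$. Next divide $[0.1,\infty)$ at
\[
0.2,\quad0.6,\quad1.2,\quad1.7,\quad2.1,\quad2.5,\quad2.9,\quad3.5,\quad4 .
\]
Since $\sigma$ and $\gamma$ increase, on each interval $\sigma/\gamma$ is at least $\sigma$ at the left end divided by $\gamma$ at the right end. All ten quotients exceed $32500>180^2$. So $E>180>e_r$ on $[0.1,\infty)$, and (H1) fails. For these coefficients the resting state is the only steady state of every cell.

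\section{Conclusion}\label{con}

With all coefficients of the calcium model fixed, there are two possibilities. Either no cell has a second steady state, or changes of shape approximately realize every finite-dimensional target. In the second case it suffices to deform the ER of a stable cell near one point, and under (H2) the new dynamics is attracting. For the neuronal parameters of \cite{GQ}, it follows that no reconstruction of the ER to a positive spatial tolerance, even with the correct topology, can rule out a strange attractor of the model.

This is a statement about the equations. The membranes we build are extremely fine, the realized motion is slow and of small amplitude, and we do not claim that neurons use it. The construction needs three dimensions, since the fingers must pass one another. The planar case remains open, as do stable realization without (H2) and the existence of periodic solutions when (H1) fails.

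\end{document}
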